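# On the Approximability of Stackelberg Planning: $\Sigma_2^P$-Hardness for Every Constant Factor, Even Without Preconditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stackelberg planning, a leader executes a plan that makes a follower's subsequent planning task as expensive as possible. Behnke and Steinmetz proved that the problem is PSPACE-complete in general, and $\Sigma_2^P$-complete for polynomially long plans and in several small syntactic fragments. Does it leave the second level of the polynomial hierarchy if an approximate answer is enough? We show that no constant factor achieves this. Approximating the follower's cost within any constant is $\Sigma_2^P$-complete for tasks with no preconditions and two effects, and for tasks with one positive precondition and one effect. This holds with unit costs, and even if the leader may exceed its budget by any constant factor. We derive both results from an asymptotically tight threshold for *covering tasks*, in which there are no preconditions, the leader deletes one fact per action, and the follower restores at most $k$. For large constant $k$, approximation is $\Sigma_2^P$-complete up to the factor $\ln k-O(\ln\ln k)$ and in NP from $\ln k+1$ on. With two positive preconditions and one effect, $\Sigma_2^P$-hardness extends to almost polynomial factors.

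## Introduction

Stackelberg planning (Speicher et al. 2018) models a defender, the *leader*, who changes a system before an attacker, the *follower*, plans in it. Behnke and Steinmetz (2024) determined its complexity. It is PSPACE-complete, like classical planning. When plans are polynomially long it is $\Sigma_2^P$-complete, one level above classical planning. For optimal planning, they established this separation even for actions with no preconditions and two effects, and for actions with one positive precondition and one effect.

In these two fragments, their reductions guarantee a difference of just one unit of follower cost between positive and negative instances. This leaves open whether the additional level comes from insisting on exact costs. If it did, a planner content with a factor of two might be built from a polynomial number of SAT calls.

We rule this out, unless the polynomial hierarchy collapses. Both fragments stay $\Sigma_2^P$-complete under every constant error in the follower's cost and, simultaneously, every constant error in the leader's budget. Our main result concerns a simple class of precondition-free tasks, the *covering tasks*. There we determine, up to lower-order terms, the factor at which the problem drops from $\Sigma_2^P$ to NP. For an exact leader budget, we also determine the factor at which it drops from NP to P. Table 1 gives an overview.

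| Restrictions | Exact problem | Approximation within $\beta$ |
|---|---|---|
| covering tasks, $k$ effects, $k$ a large constant | – | $\Sigma_2^P$ for $\beta\le\ln k-O(\ln\ln k)$; NP for $\ln k+1\le\beta<k$; P for $\beta\ge k$ (Theorem 1) |
| 0 preconds, 2 effects | $\Sigma_2^P$ | $\Sigma_2^P$ for every constant $\beta$ (Theorem 2) |
| 1+ precond, 1 effect | $\Sigma_2^P$ | $\Sigma_2^P$ for every constant $\beta$ (Theorem 2) |
| 2+ preconds, 1 effect | $\Sigma_2^P$ | $\Sigma_2^P$ for $\beta=2^{(\log\ell)^{1-\varepsilon}}$ (Theorem 3) |
| 0 preconds, 1 effect, non-unit cost | NP | P for every constant $\beta>1$ (Proposition 4) |
| 1 precond, 1 goal fact | – | PSPACE for every constant $\beta$ (Proposition 5) |

*Table 1: Our results, for an exact leader budget. The middle column is due to Behnke and Steinmetz (2024). Entries other than P denote completeness, "+" means positive preconditions only, and $\ell$ is the size of the task.*

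The difficulty is that a leader without preconditions can delete any facts it likes. It need not encode a truth assignment, and it may mix many different ones. The follower has no preconditions with which to detect this. We solve the problem with a lifting lemma, which makes such mixing nearly worthless and turns an NP-hard gap for set cover into a $\Sigma_2^P$-hard gap of almost the same size.

## Background

**Classical Planning.** A STRIPS task $\langle V,A,I,G\rangle$ has facts $V$, actions $A$, an initial state $I\subseteq V$, and a goal $G\subseteq V$. An action $a$ has a conjunction of literals $\mathit{pre}(a)$, effects $\mathit{add}(a),\mathit{del}(a)\subseteq V$, and a cost $c(a)\in\mathbb N_0$. In a state $s\models\mathit{pre}(a)$, it leads to $(s\setminus\mathit{del}(a))\cup\mathit{add}(a)$. A plan is an applicable action sequence from $I$ to a state containing $G$. The number of effects of $a$ is $|\mathit{add}(a)|+|\mathit{del}(a)|$.

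**Stackelberg Planning.** A Stackelberg task $\langle V,A^L,A^F,I,G^F\rangle$ has one action set per player. A leader plan $\pi^L$ is any sequence over $A^L$ that is applicable in $I$. We write $c^F(\pi^L)$ for the cost of a cheapest plan over $A^F$ from the resulting state to $G^F$, or $\infty$ if there is none. Given bounds $B^L$ and $B^F$, STACKELMIN asks for a leader plan with $c(\pi^L)\le B^L$ and $c^F(\pi^L)\ge B^F$. In $\mathrm{STACKELMIN}^m_n$, all actions have at most $m$ preconditions and $n$ effects. A "+" before $m$ forbids negative preconditions.

**Hardness of Approximation.** We use three known results. The first is the hardness of bounded set cover, in its gap form. Bounds on both set size and element frequency are provided by dominating set in graphs of bounded degree.

**Proposition 1** (Trevisan 2001; Chlebík and Chlebíková 2008). *There are constants $C_0>0$ and $d_0$ such that the following holds for every $d\ge d_0$. A 3-CNF $\psi$ can be mapped in polynomial time to a set cover instance and an integer $K\ge1$. Every set has at most $d$ elements, and every element lies in at least one and at most $d$ sets. A minimum cover has size at most $K$ if $\psi$ is satisfiable, and at least $\rho_dK$ otherwise, where $\rho_d=\ln d-C_0\ln\ln d$.*

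The second is the existence of PCPs of proximity, also called assignment testers.

**Proposition 2** (Ben-Sasson et al. 2006; Dinur and Reingold 2006; Dinur 2007). *For every $\delta_0>0$, there are constants $q_0$ and $\gamma_0>0$ and a polynomial-time algorithm that maps a satisfiable Boolean circuit to a nonempty list of tests. Each test reads at most $q_0$ bits among the circuit's inputs and some auxiliary bits. Every accepted input extends to an assignment passing all tests. If an assignment fails at most a $\gamma_0$ fraction of the tests, then its input part differs from some accepted input in at most a $\delta_0$ fraction of the positions.*

The third is needed only for Theorem 3. The *weight* of a monotone circuit is the least number of true inputs that satisfies it.

**Proposition 3** (Dinur and Safra 2004). *For every $\varepsilon\in(0,1)$, a 3-CNF $\psi$ padded to size $t$ can be mapped in polynomial time to a monotone circuit and an integer $K\ge1$. The weight is at most $K$ if $\psi$ is satisfiable, and at least $gK$ otherwise, where $g=2^{\lceil(\log t)^{1-\varepsilon}\rceil}$.*

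Our $\Sigma_2^P$-hardness proofs start from the following complete problem (Stockmeyer 1976): given a 3-CNF $\psi(x,y)$, is there an assignment $x$ for which the remaining formula $\psi_x$ is unsatisfiable? We write $[n]$ for $\{1,\dots,n\}$.

## Stackelberg Planning Gap Problems

We allow an error in the cost of each player.

**Definition 1** (Gap problem). For rational $\alpha,\beta\ge1$, the *$(\alpha,\beta)$-gap problem* is to distinguish the following instances of STACKELMIN.

- **Yes:** some leader plan has $c(\pi^L)\le B^L$ and $c^F(\pi^L)\ge B^F$.
- **No:** every leader plan with $c(\pi^L)\le\alpha B^L$ has $c^F(\pi^L)<B^F/\beta$.

The gap problem is *in* a complexity class if some language of that class contains all yes-instances and none of the no-instances. It is *hard* for the class if every language of the class has a polynomial many-one reduction to it that produces only yes- and no-instances.

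STACKELMIN is the case $\alpha=\beta=1$. Its upper bounds therefore carry over to all gap problems, and hardness of any gap problem implies hardness of STACKELMIN. Unless stated otherwise, $\alpha$ and $\beta$ are constants.

## Stackelberg Planning under Restrictions

### Covering Tasks

**Definition 2** (Covering task). A *covering task with $k$ effects* has unit costs, no preconditions, and $I=G^F=V$. The leader has one action per fact, which only deletes that fact. Each follower action adds at most $k$ facts and deletes none. Every fact is added by some follower action.

A leader plan amounts to a set $D\subseteq V$ of deleted facts, at cost $|D|$. The follower's cost is $\mathrm{cov}(D)$, the least number of follower actions whose add effects cover $D$. Thus
$$|D|/k\le\mathrm{cov}(D)\le|D|.$$
Let $H_k=\sum_{i=1}^k1/i\le\ln k+1$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\alpha\ge1$ and every constant $k\ge2$, the $(\alpha,\beta)$-gap problem for covering tasks with $k$ effects is*

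1. *$\Sigma_2^P$-complete if $\beta\le\ln k-C\ln\ln k$ and $k$ is sufficiently large in terms of $\alpha$;*
2. *in NP if $\beta\ge H_k$, and NP-hard if $\alpha\beta<k$;*
3. *in P if $\beta\ge k$.*

Both hardness claims come from one construction, which lets the leader select a set cover instance from a succinctly given family.

**Definition 3** (Table family). An *$(N,d)$-table* is a vector $Z=(Z_1,\dots,Z_N)$ of subsets of $[dN]$, each of size at most $d$. A *cover* of $Z$ is a subset of $[dN]$ that meets every nonempty $Z_j$, and $\mathrm{opt}(Z)$ is the minimum size of a cover. A *table family* is a Boolean circuit mapping each $x\in\{0,1\}^t$, where $t\le N$, to an $(N,d)$-table $Z(x)$. Its *value* is $\mathrm{OPT}=\max_x\mathrm{opt}(Z(x))$.

The entry $Z_j$ lists the names of the sets that contain element $j$. An empty entry means that the element is absent. We first make membership in a family locally testable.

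**Lemma 1.** *Fix $d\ge1$ and $\delta\in(0,1)$. There are constants $q$ and $\gamma\in(0,1)$ and a polynomial-time algorithm that maps a family of $(N,d)$-tables to variables with domains of polynomial size and to tests $T_1,\dots,T_M$, each reading $q$ variables. The variables include $z_1,\dots,z_N$, which range over the possible table entries. Moreover:*

- *(a) For every $x$, some assignment with $(z_1,\dots,z_N)=Z(x)$ passes all tests.*
- *(b) If an assignment $w$ passes at least a $1-\gamma$ fraction of the tests, then there is an $x$ such that $w(z_j)\ne Z_j(x)$ for at most $\delta N$ indices $j$.*

*Proof.* Since $d$ is constant, an entry can be written with $O(\log N)$ bits. Encode entries by the Hadamard code. Its length $h$ is polynomial in $N$, and distinct codewords differ in $h/2$ positions. Introduce bits $y_{j,i}$ for $j\in[N]$ and $i\in[h]$.

Consider the circuit that, on input $(x,y)$, checks that $y$ is the entrywise encoding of $Z(x)$. It is satisfiable and has at most $2Nh$ inputs. Apply Proposition 2 to it with $\delta_0=\delta/8$. As a second kind of test, check for each pair $(j,i)$ that $y_{j,i}$ is bit $i$ of the codeword of $z_j$. Repeat tests so that each kind makes up half of the list, with equal multiplicities within a kind. Repeat variables so that all tests read the same number $q$ of them. Claim (a) is immediate.

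For (b), let $\gamma=\frac12\min(\gamma_0,\delta/8)$. Then $w$ fails at most a $2\gamma$ fraction of each kind. By the first kind, there is an $x$ such that $w(y)$ differs from the encoding of $Z(x)$ in at most $\delta Nh/4$ positions. By the second kind, $w(y)$ differs from the encoding of $w(z)$ in at most $\delta Nh/8$ positions. The two encodings thus differ in fewer than $\delta Nh/2$ positions. Every $j$ with $w(z_j)\ne Z_j(x)$ accounts for $h/2$ of these. ∎

The next lemma is the core of the paper. Up to an arbitrarily small error, the leader's only gain over selecting the hardest table is the term $|D|/k$, which the follower has to pay for any $D$.

**Lemma 2** (Lifting). *Fix $d\ge1$, $k\ge2$ and $\eta\in(0,1]$. From a family of $(N,d)$-tables, one can compute in polynomial time a covering task with $k$ effects and an integer $L\ge1$ such that:*

- *(a) some set $D$ of at most $NL$ facts has $\mathrm{cov}(D)\ge L\cdot\mathrm{OPT}$;*
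- *(b) every set $D$ of facts has $\mathrm{cov}(D)\le L\cdot\mathrm{OPT}+|D|/k+\eta NL$.*

*Proof.* Apply Lemma 1 with $\delta=\eta/(2k)$. Choose $s$ with $(1-\gamma)^s<\delta$, and set
$$\lambda=1+sq,\qquad R=\lceil\lambda k/\delta\rceil.$$
All of these numbers are constants.

An *item* is a pair $(j,\sigma)\in[N]\times[M]^s$. Its *scope* is the list of $\lambda$ variables consisting of $z_j$ and the variables of $T_{\sigma_1},\dots,T_{\sigma_s}$. Let $\Omega$ be the set of all pairs of an item and a position in its scope. Each member of $\Omega$ names a variable. A *probe* is a tuple $\tau\in\Omega^R$.

Let $L=|\Omega|^RM^s$. This is the number of pairs $(\tau,\sigma)$, which we call *blocks*. There are $NL$ pairs of a probe and an item.

The facts are all tuples $(\tau,j,\sigma,a)$ such that:

- $a$ assigns values to exactly the variables named by $\tau$ or contained in the scope of $(j,\sigma)$;
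- $a$ passes $T_{\sigma_1},\dots,T_{\sigma_s}$;
- $a(z_j)\ne\emptyset$.

The *fingerprint* of such a fact is the restriction of $a$ to the variables named by $\tau$. Its *entry* is $a(z_j)$. Two facts *clash* if they assign different values to some variable.

The follower has an action adding $S$ for every set $S$ of between $1$ and $k$ facts that is of one of two types:

- **Type I:** any two distinct facts of $S$ clash.
- **Type II:** all facts of $S$ belong to one block, and for every fingerprint occurring in $S$, the entries of the facts of $S$ with that fingerprint have a common member.

Singletons are of type I, so this is a covering task. Its size is polynomial because $R$, $s$, $\lambda$ and $k$ are constants.

<u>Claim (a):</u> Let $x$ attain OPT, and let $w$ be the assignment from Lemma 1(a). For every probe $\tau$ and every item $(j,\sigma)$ with $Z_j(x)\ne\emptyset$, put into $D$ the fact $(\tau,j,\sigma,a)$ in which $a$ is a restriction of $w$. Then $|D|\le NL$.

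No two facts of $D$ clash, so a type I action adds at most one of them. Facts of $D$ with the same probe have the same fingerprint. Hence, for an action of either type, the facts of $D$ that it adds lie in one block, and their entries share a name. In any follower plan, the names obtained in this way for a fixed block form a cover of $Z(x)$. Each of the $L$ blocks therefore needs at least OPT actions of its own.

<u>Claim (b):</u> Let $D$ be arbitrary. We build a follower plan in four steps. Along the way we *set aside* some facts, to be restored by one action each.

*Step 1: Removing clashes.* While $D$ contains $k$ pairwise clashing facts, restore them with one type I action and remove them. Let $D'$ be the remainder. This step uses $(|D|-|D'|)/k$ actions. Afterwards, the following holds.

> $(\ast)$ For every set $Q$ of variables, the facts of $D'$ that assign all of $Q$ have fewer than $k$ distinct restrictions to $Q$.

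*Step 2: Removing ambiguity.* Call a variable $v$ *ambiguous* for a probe $\tau$ if there are two facts in $D'$ that both assign $v$ and all variables named by $\tau$, agree on the latter, and disagree on $v$. The probes of these two facts need not be $\tau$.

Fix $(\omega_0,\dots,\omega_R)\in\Omega^{R+1}$. Each fact of $D'$ that assigns all the variables named by this tuple yields a string of $R+1$ values. By $(\ast)$, there are fewer than $k$ distinct strings.

Suppose that the variable named by $\omega_i$ is ambiguous for the probe formed by the other $R$ components. Then two of the strings differ in position $i$ and nowhere else. For each such $i$, join one such pair by an edge. The resulting graph is a forest, since walking around a cycle would change some position exactly once. So there are fewer than $k$ such positions $i$.

Averaging over all tuples shows that a uniformly random $\omega\in\Omega$ names a variable ambiguous for an independent, uniformly random probe with probability at most $k/(R+1)$. A uniform $\omega$ is a uniform position in the scope of a uniform item. Hence the fraction of probe-item pairs whose scope contains a variable ambiguous for the probe is at most $\lambda k/(R+1)\le\delta$.

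By $(\ast)$, each probe-item pair carries fewer than $k$ facts of $D'$. We set aside the facts of all the pairs just counted. These are at most $\delta kNL$ facts.

*Step 3: Decoding.* Partition the remaining facts into *groups* by probe and fingerprint. By $(\ast)$, there are fewer than $k$ groups per probe.

Two facts of a group with probe $\tau$ never clash. They agree on the variables named by $\tau$. Any other common variable lies in their scopes, so after Step 2 it is not ambiguous for $\tau$. Thus each group $\mathcal G$ has at most one fact per item, and some total assignment $w_{\mathcal G}$ extends all its facts.

If $\mathcal G$ has fewer than $\delta NM^s$ facts, we set all of them aside. Otherwise, at least $\delta M^s$ different tuples $\sigma$ occur in $\mathcal G$, and each consists of tests that $w_{\mathcal G}$ passes. The fraction $p$ of passed tests then satisfies $p^s\ge\delta$, so $p>1-\gamma$. Lemma 1(b) provides an $x_{\mathcal G}$ such that $w_{\mathcal G}(z_j)\ne Z_j(x_{\mathcal G})$ for at most $\delta N$ indices $j$. We set aside the facts of $\mathcal G$ with these indices.

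In both cases, at most $\delta NM^s$ facts of the group are set aside. Over all groups, these are at most $\delta kNL$ facts.

*Step 4: Covering.* For each group $\mathcal G$ that still has facts, fix a minimum cover of $Z(x_{\mathcal G})$ and number its names consecutively from $1$. No number exceeds OPT. A remaining fact $(\tau,j,\sigma,a)$ of $\mathcal G$ has the nonempty entry $Z_j(x_{\mathcal G})$, which contains one of these names. Label the fact with the number of such a name.

Now partition the remaining facts into classes by block and label, across groups. There are at most $L\cdot\mathrm{OPT}$ classes. Facts in one class with equal fingerprints belong to the same group, so their entries share a name. Hence every nonempty subset of a class with at most $k$ facts is of type II. A class of $r$ facts needs at most $1+r/k$ actions, and all classes together need at most $L\cdot\mathrm{OPT}+|D'|/k$.

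Adding the actions of Step 1 and the facts set aside gives
$$\mathrm{cov}(D)\le\frac{|D|-|D'|}{k}+L\cdot\mathrm{OPT}+\frac{|D'|}{k}+2\delta kNL.$$
Since $2\delta k=\eta$, this is the claimed bound. ∎

*Proof of Theorem 1.*

<u>Membership:</u> For $\Sigma_2^P$, guess $D$ with $|D|\le B^L$, and check universally that no set of fewer than $B^F$ follower actions covers it.

For $\beta\ge H_k$, guess $D$ with $|D|\le B^L$ and run the greedy set cover algorithm on it. Accept if it uses at least $B^F$ actions. The greedy algorithm uses between $\mathrm{cov}(D)$ and $H_k\,\mathrm{cov}(D)$ actions (Johnson 1974; Lovász 1975). So every yes-instance is accepted, and every no-instance is rejected.

For $\beta\ge k$, accept if $\min(B^L,|V|)\ge B^F$. Every yes-instance passes this test, as $\mathrm{cov}(D)\le|D|$. If the test is passed, any set of $B^F$ facts is within the leader's budget and has $\mathrm{cov}(D)\ge B^F/k\ge B^F/\beta$. The input is then not a no-instance.

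<u>$\Sigma_2^P$-hardness:</u> Let
$$u=\lfloor\ln k\rfloor,\qquad d=\lfloor k/(\alpha u)\rfloor,\qquad\eta=1/(du),$$
where $k$ is large enough that $u\ge2$, $d\ge d_0$ and $\rho_d>0$.

Given $\psi(x,y)$ with $t$ variables $x$, Proposition 1 associates with each $\psi_x$ a set cover instance with universe $U_x$ and threshold $K_x$. We first make the thresholds uniform. Let $P\ge t$ be a polynomial upper bound on all $K_x$, and set $K=uP$ and $N=dK$. Define $Z(x)$ as follows.

- If $|U_x|>dK_x$, then $K_x$ sets cannot cover $U_x$, so $\psi_x$ is unsatisfiable. Let $Z_j(x)=\{j\}$ for all $j$, which gives $\mathrm{opt}(Z(x))=dK\ge\rho_dK$.
- Otherwise, let $Z(x)$ describe $\lfloor K/K_x\rfloor$ disjoint copies of the instance, padded with empty entries. The copies have at most $N$ elements and at most $dN$ nonempty sets.

If $\psi_x$ is satisfiable, then $\mathrm{opt}(Z(x))\le K$. If it is not, then
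$$\mathrm{opt}(Z(x))\ge\rho_d(K-P)=\rho_dK(1-1/u).$$
The map $x\mapsto Z(x)$ is computable in polynomial time, so we can construct a circuit for it. Apply Lemma 2, and set
$$B^L=NL,\qquad B^F=\lfloor\beta LK(1+2/u)\rfloor+1.$$

Suppose that every $\psi_x$ is satisfiable. By Lemma 2(b), every $D$ with $|D|\le\alpha NL$ has
$$\mathrm{cov}(D)\le LK\left(1+\frac{\alpha d}{k}+\eta d\right)\le LK(1+2/u)<B^F/\beta.$$
So we have a no-instance.

Suppose that some $\psi_x$ is unsatisfiable. By Lemma 2(a), some $D$ with $|D|\le B^L$ has $\mathrm{cov}(D)\ge LK\rho_d(1-1/u)$. Since $\mathrm{cov}(D)$ is an integer, it is at least $B^F$ provided that
$$\beta<\rho_d\,\frac{1-1/u}{1+2/u}=\rho_d-\frac{3\rho_d}{u+2}.$$
As $\rho_d\le\ln k<u+2$, the condition $\beta\le\rho_d-3$ suffices. Finally, $d\ge k/(2\alpha\ln k)$ gives
$$\rho_d-3\ge\ln k-(C_0+1)\ln\ln k-\ln(2\alpha)-3.$$
For large $k$, this is at least $\ln k-(C_0+2)\ln\ln k$. We can thus take $C=C_0+2$.

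<u>NP-hardness:</u> Let $\alpha\beta<k$, and let $\phi$ be a formula with $N$ variables. Set $Z_j(x)=\{j\}$ for all $j$ if $x$ satisfies $\phi$, and let all entries be empty otherwise. Then OPT is $N$ if $\phi$ is satisfiable, and $0$ if not.

Apply Lemma 2 with $d=1$ and an $\eta$ satisfying $\alpha/k+\eta<1/\beta$. Set $B^L=B^F=NL$. A satisfiable $\phi$ gives a yes-instance by (a). For an unsatisfiable $\phi$, (b) gives $\mathrm{cov}(D)\le NL(\alpha/k+\eta)<B^F/\beta$ whenever $|D|\le\alpha B^L$. ∎

Neither player needs more than $|V|$ actions in a covering task. Theorem 1 therefore also strengthens the $\Sigma_2^P$-hardness of Stackelberg planning with polynomial plan length. For any constants $\alpha$ and $\beta$, a polynomial compilation of the gap problem into classical planning with polynomially long plans would imply $\mathrm{NP}=\Sigma_2^P$.

### Bylander's Syntactic Restrictions

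The number of effects in Theorem 1 grows with the desired factor. We remove this dependence by spreading each follower action over a chain of small ones.

**Theorem 2.** *For all constants $\alpha,\beta\ge1$, the $(\alpha,\beta)$-gap problems of $\mathrm{STACKELMIN}^0_2$ and $\mathrm{STACKELMIN}^{+1}_1$ are $\Sigma_2^P$-complete. Hardness holds with unit costs, and with leader actions that have no precondition and delete a single fact.*

*Proof.* <u>Membership:</u> The exact problems are in $\Sigma_2^P$ (Behnke and Steinmetz 2024, Theorems 7 and 8).

<u>Hardness:</u> By Theorem 1, there is a $k$ for which the $(\alpha,2\beta)$-gap problem for covering tasks with $k$ effects is $\Sigma_2^P$-hard. Given such a task, keep the leader's actions and $B^L$. Replace each follower action $a$ by fresh facts $r_{a,1},\dots,r_{a,k}$ and the following unit-cost actions.

For $\mathrm{STACKELMIN}^0_2$, the fresh facts are initially true and belong to the goal. The actions have no preconditions:

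- for each $v\in\mathit{add}(a)$, one action adds $v$ and deletes $r_{a,1}$;
- for each $i<k$, one action adds $r_{a,i}$ and deletes $r_{a,i+1}$;
- one action adds $r_{a,k}$.

For $\mathrm{STACKELMIN}^{+1}_1$, the fresh facts are initially false and do not belong to the goal:

- one action without precondition adds $r_{a,1}$;
- for each $i<k$, one action requires $r_{a,i}$ and adds $r_{a,i+1}$;
- for each $v\in\mathit{add}(a)$, one action requires $r_{a,k}$ and adds $v$.

In both tasks, each deleted fact needs an action of its own. Restoring any fact through $a$ also forces all $k$ chain actions of $a$, afterwards in the first task and beforehand in the second. Running the chain once suffices for all facts restored through $a$. The follower's optimal cost after the deletion of $D$ is therefore $k\,\mathrm{cov}(D)+|D|$. This lies between $k\,\mathrm{cov}(D)$ and $2k\,\mathrm{cov}(D)$.

Use $kB^F$ as the new follower bound. Yes-instances remain yes-instances. In a no-instance, $\mathrm{cov}(D)<B^F/(2\beta)$ for all $D$ with $|D|\le\alpha B^L$, so the new follower cost is below $kB^F/\beta$. ∎

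Only one class with delete effects contains neither of these two fragments. Its exact problem is NP-complete, but it can be approximated.

**Proposition 4.** *For all constants $\alpha\ge1$ and $\beta>1$, the $(\alpha,\beta)$-gap problem of $\mathrm{STACKELMIN}^0_1$ is in P.*

*Proof.* For a goal fact $v$, let $f_v$ be the cost of the follower's cheapest action adding $v$, or $\infty$ if there is none. The follower pays the sum of $f_v$ over the false goal facts. Capping each $f_v$ at $B^F$ does not affect comparisons of this sum with numbers up to $B^F$.

The leader gains only by deleting initially true goal facts, each by its cheapest deleting action. Up to a non-negative constant in the objective, it thus faces a knapsack problem with capacity $B^L$. Compute a solution within the factor $\beta$ (Ibarra and Kim 1975), and accept if the resulting sum is at least $B^F/\beta$. ∎

**Corollary 1.** *Let $m\ge0$ and $n\ge1$. If $(m,n)=(0,1)$, the gap problem of $\mathrm{STACKELMIN}^m_n$ is in P for all constants $\alpha\ge1$ and $\beta>1$. Otherwise, it is $\Sigma_2^P$-hard for all constants $\alpha,\beta\ge1$, even with unit costs and positive preconditions.*

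A second precondition lets the follower evaluate circuits. This makes the lifting much simpler and the gap much larger.

**Theorem 3.** *For all constants $\alpha\ge1$ and $\varepsilon\in(0,1)$, the $(\alpha,2^{(\log\ell)^{1-\varepsilon}})$-gap problem of $\mathrm{STACKELMIN}^{+2}_1$ is $\Sigma_2^P$-complete, where $\ell$ is the size of the task. Hardness holds with unit costs, and even if the no-condition ranges over leader plans of arbitrary cost.*

*Proof.* <u>Membership:</u> The exact problem is in $\Sigma_2^P$ for positive preconditions and one effect (Behnke and Steinmetz 2024).

<u>Hardness:</u> Given $\psi(x,y)$, pad all formulas $\psi_x$ to a common, sufficiently large size $t$. Proposition 3, applied with $\varepsilon/2$, gives monotone circuits $\Phi_x$, thresholds $K_x$, and a common gap $g$. We may assume fan-in two. Let $P$ be a polynomial bound on all circuit sizes and thresholds.

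For each variable $x_i$, there are initially true facts $T_i$ and $F_i$. One leader action requires $T_i$ and deletes $F_i$. Another requires $F_i$ and deletes $T_i$. At least one of the two facts therefore always remains true. Let $B^L$ be the number of variables $x_i$.

We construct a monotone circuit $\Gamma$ of polynomial size and fan-in two, with inputs $T_i$, $F_i$, and $b_1,\dots,b_P$. When $(T_i,F_i)=(x_i,\neg x_i)$ for all $i$, its output is $\Phi_x(b)$, and for each $\kappa\in[P]$ a gate $E_\kappa$ indicates whether $K_x=\kappa$.

To obtain $\Gamma$, compute the bits describing $\Phi_x$ and $K_x$ by a Boolean circuit, and push its negations to the inputs. Then evaluate $\Phi_x$ gate by gate. An argument of a gate is the disjunction, over all earlier nodes, of "this node is wired here and is true". The gate is true if it is an AND gate with both arguments true, or an OR gate with some argument true. All of this is monotone.

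Each gate of $\Gamma$ becomes an initially false fact, and the output is the follower's goal. An AND gate is added by one action with two preconditions, and an OR gate by two actions with one precondition each. The facts $b_i$ are initially false. For each $i$ and $\kappa$, a private chain of $|\Gamma|\lceil P/\kappa\rceil$ actions adds $b_i$, where $|\Gamma|$ is the number of gates. The first action of this chain requires $E_\kappa$.

Suppose that some $\psi_x$ is unsatisfiable, and let the leader encode $x$. Only the chains for $\kappa=K_x$ are available, and the follower needs at least $gK_x$ of them. Its cost is at least $gP|\Gamma|$.

Suppose instead that every $\psi_x$ is satisfiable. After any leader plan, the true facts include the encoding of some $x$. Additional true facts cannot hurt the follower, so its cost is at most
$$|\Gamma|+K_x|\Gamma|\lceil P/K_x\rceil\le3P|\Gamma|.$$

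Set $B^F=gP|\Gamma|$. Since $\ell$ is polynomial in $t$, we have $2^{(\log\ell)^{1-\varepsilon}}<g/3$ for large $t$, which completes the reduction. ∎

### Bounded Number of Goals

Bylander (1994) showed that plan existence with one precondition per action is PSPACE-complete, but polynomial for a bounded number of goals. Behnke and Steinmetz did not treat this tractable class. A short reduction shows that their PSPACE-completeness result already holds there, and that approximation does not help.

**Proposition 5.** *For all constants $\alpha,\beta\ge1$, the $(\alpha,\beta)$-gap problem is PSPACE-complete for unit-cost tasks with one precondition per action and a single goal fact.*

*Proof.* <u>Membership:</u> STACKELMIN is in PSPACE (Behnke and Steinmetz 2024, Theorem 2).

<u>Hardness:</u> Take a classical task with one precondition per action, and give its actions to the leader. The follower's goal is a fresh, initially false fact. For each classical goal literal, the follower has an action that requires the opposite literal and adds this fact. The follower's cost is $\infty$ if the leader reaches the classical goal, and $1$ otherwise. Set $B^L=2^{|V|}$ and $B^F=\lfloor\beta\rfloor+1$. ∎

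## Related Work

The closest work is that of Behnke and Steinmetz (2024). Theorem 1 strengthens the hardness in their Theorem 3, and Theorem 2 strengthens their Theorems 7 and 8. Grüne, Johannes, Orlin and Wulf (2026) give general methods for lifting NP-completeness to multilevel problems. Their theorems concern exact decision problems, whereas Lemma 2 preserves an approximation gap.

Covering tasks are instances of max-min set cover, studied by Feige et al. (2007) and by Gupta, Nagarajan and Ravi (2014). These works give polynomial-time approximation algorithms, the latter with a logarithmic factor, and the former also proves hardness of approximation. Such hardness results are directed against polynomial time and do not exclude algorithms with an NP oracle. Theorem 1 gives the threshold for such algorithms when sets have bounded size.

Hardness of approximation above NP goes back to Ko and Lin (1994) and Condon et al. (1995). Haviv, Regev and Ta-Shma (2007) obtained a small constant gap for quantified satisfiability with bounded occurrences, and Umans (1999) obtained polynomial gaps for $\Sigma_2^P$ minimization problems. The idea of protecting the first player's choice by an error-correcting code, used in Lemma 1, comes from this line of work.

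Lemma 2 also borrows several ideas. Representing accepted local views as vertices with pairwise conflicts is due to Feige et al. (1996). Grouping views by their values on a common random tuple is inspired by direct-product testing (Impagliazzo, Kabanets and Wigderson 2012). The forest argument in Step 2 is the standard proof of Bondy's (1972) theorem. Our contribution is their combination in a covering task that bounds the value of every set of deletions, however inconsistent.

## Conclusion

Stackelberg planning stays on the second level of the polynomial hierarchy under every constant approximation factor, even with no preconditions and two effects, or with one positive precondition and one effect. For covering tasks with $k$ effects, the factor at which it drops to NP is $(1+o(1))\ln k$, unless $\mathrm{NP}=\Sigma_2^P$.

Three questions remain open. Theorem 1 does not give the exact complexity for factors between $\ln k-C\ln\ln k$ and $H_k$. Our reductions do not give superconstant factors for the two fragments of Theorem 2. Finally, we have not determined the exact complexity for one precondition and one effect when both may be negative and plan length is unbounded. The corresponding classical problem is itself unresolved (Edelkamp et al. 2026).
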